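# Scaling limit of relative strategy scores in the Minority Game with sign-payoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the many-agent limit of the Minority Game with sign-payoff, two binary strategies per agent, deterministic best-strategy choice, zero initial scores and random histories. For every ratio $\alpha=P/N>0$ of histories to agents, we prove that the relative scores, in the coordinates $x/\sqrt N$ and $t/N$, converge on bounded time intervals to a process that depends only on $\alpha$. This process is the unique solution of closed equations for one effective agent and one effective history. The proof counts approximate trajectories, which allows both the agents' decision and the payoff to be discontinuous. We then study the limit at long times. The time-averaged score distribution is within $O(\alpha^{-1/3}+1/T)$ of a two-sided exponential, for all $\alpha\ge1$ and all scaled horizons $T\geq1$. For $\alpha\ge8$ the outcome stays predictable at all times, and the fraction of agents frozen until $T$ decays no faster than a power of $\log T$. As $\alpha\to\infty$ this fraction is $\exp[-(3/2\pi+o(1))\alpha]$, uniformly for $\alpha^2\le T\le\exp(e^\alpha)$.

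## I. Introduction

Imagine an odd number $N$ of traders who repeatedly decide whether to buy or to sell, and who profit only when they are on the smaller side. Every trader sees the same public signal, one of $P$ possible histories, and owns two tables that turn the signal into a decision. She gives a point to a table whenever it would have won, and follows the table with more points. This is the Minority Game of Challet and Zhang [1]. Its behavior is governed by $\alpha=P/N$. The outcome is unpredictable at small $\alpha$. At large $\alpha$ it is predictable, and some agents freeze on one table [2,3].

Most of the theory concerns a modified game, in which the history is drawn at random [4] and the reward is linear in the attendance. That game has been solved, at the level of theoretical physics, by the replica method [5] and by generating functionals [6,7]. Less is known for the original rule of one point per win, the sign-payoff. Marsili and Challet proposed a non-quadratic Hamiltonian for it within a continuous-time approximation [8]. Papadopoulos and Coolen found that nonlinear payoffs lead to an effective bid process coupled to the effective agent [9].

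Granath and Perez-Diaz [10] asked for the distribution of the relative scores in the sign-payoff game. They modelled each score as a random walk with a quenched fitness and a bias towards zero. Their model and simulations indicate that the distribution depends only on $\alpha$ in the coordinates $x/\sqrt N$ and $t/N$, with fickle agents exponentially localized and frozen agents diffusing with a drift. The model is an approximation, because it treats the choices of the fickle agents as independent noise.

In this paper we prove the scaling, for random histories and every $\alpha>0$, and identify the exact limit. We also prove that the localization length and the frozen fraction of [10] are correct to leading order at large $\alpha$, in the time ranges stated below.

Rigorous mean-field dynamics for disordered systems goes back to Ben Arous and Guionnet [11]. The closest result is that of Fan and Wang [13], who build on [12] to obtain a Poisson-driven limit for multi-pass stochastic gradient descent. Our equations have the same general form. Their proof compares the trajectory with a time discretization by a Gronwall estimate, and assumes twice differentiable update rules with bounded derivatives. The Minority Game composes two sign functions, so this estimate is not available. If no history ever recurs, the game becomes a version of the majority rule for on-line vector balancing, whose exponential tails were proved by Bansal and Spencer [14]; see [15] for a mean-field limit of optimal balancing. The difficulty at finite $\alpha$ is that the same disorder is used repeatedly.

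Our argument does not compare trajectories. The game obeys a discretized rule in all but a few rounds, and the possible sets of exceptional rounds have small entropy. This is enough to identify the limit. We use the Gaussian conditioning technique of [16,17], and a Lindeberg argument on the exponential scale in the spirit of [18].

## II. Definition of the game and outline

Each agent $i$ holds two strategies in $\{\pm1\}^P$, all entries being independent fair signs. Let $\omega_i$ and $\xi_i$ be half their sum and half their difference, and let $\Omega=\sum_i\omega_i$. The histories $\mu(0),\mu(1),\dots$ are independent and uniform on $\{1,\dots,P\}$. The relative scores start at $x_i(0)=0$. Agent $i$ plays $s_i(t)=\operatorname{sign}x_i(t)$, with a coin toss in case of a tie, and
$$
A_t^\mu=\Omega^\mu+\sum_i\xi_i^\mu s_i(t),\qquad \sigma_t=\operatorname{sign}A_t^{\mu(t)},\qquad x_i(t+1)=x_i(t)-\xi_i^{\mu(t)}\sigma_t .\tag{1}
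$$
We do not order the two strategies, so our score distributions correspond to the symmetrized ones of [10].

Let $N\to\infty$ with $P/N\to\alpha$, and put $\lambda=1/\alpha$ and $\tau=t/N$. Integer parts are suppressed. Multiplying $x_i$, $A^\mu$, $\Omega^\mu$ and $\xi_i^\mu$ by $\sqrt{2/N}$ defines $X_i(\tau)$, $a^\mu(\tau)$, $w^\mu$ and a $P\times N$ matrix $W$. The paths $X_i$ are interpolated linearly. A *visit* to $\mu$ is a round with $\mu(t)=\mu$, and $y^\mu(\tau)$ is the sum of the outcomes $\sigma_t$ over the visits before $\tau$. Then
$$
X(\tau)=-W^{\mathsf T}y(\tau),\qquad a(\tau)=w+Ws(\tau).\tag{2}
$$

### Outline and results

The limit consists of two processes. The *effective history* is built from three independent objects: a standard Gaussian $w$, a centered Gaussian process $\eta^\circ$ with covariance $C$, and a Poisson set $\mathcal N$ of visits with rate $\lambda$. With $\eta=w+\eta^\circ$,
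$$
a(\tau)=\eta(\tau)-\int_{[0,\tau)}G(\tau,u)\,dy(u),\qquad \sigma=\operatorname{sign}a,\qquad y(\tau)=\sum_{u\in\mathcal N,\,u<\tau}\sigma(u).\tag{3}
$$
The *effective agent* is a continuous process driven by a continuous centered Gaussian process $\zeta$:
$$
X(\tau)=\zeta(\tau)-\int_0^\tau (Rs)(u)\,du,\qquad s=\operatorname{sign}X,\qquad (Rs)(\tau)=\int_{[0,\tau]}R(\tau,du)\,s(u).\tag{4}
$$
Each process supplies the kernels of the other:
$$
\begin{gathered}
C(\tau,u)=\mathbb E\,s(\tau)s(u),\qquad \mathbb E\,\zeta(\tau)\zeta(u)=\alpha\,\mathbb E\,y(\tau)y(u),\\
\int_0^\tau G(\tau,u)\,d\zeta(u)=\Pi_\tau s(\tau),\qquad
\int R(\tau,du)h(u)=\frac{d}{d\epsilon}\mathbb E\,\sigma^{\epsilon h}(\tau)\Big|_{\epsilon=0}.
\end{gathered}\tag{5}
$$
Here $\Pi_\tau$ is the orthogonal projection on the closed linear span of $\zeta(u)$, $u\le\tau$. The function $h$ is continuous, and $\sigma^{\epsilon h}$ is obtained from (3) with $\eta+\epsilon h$ in place of $\eta$. For a *solution* we require that $C$ be continuous and strictly positive definite at positive times, with $C(\tau,\tau)=1$, and that $G$ be jointly measurable, with $G(\tau,\cdot)\in L^2(0,\tau)$.

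**Theorem 1 (scaling limit).** *For every $\alpha>0$, Eqs. (3)–(5) have a solution on $[0,\infty)$, and it is unique in law. For all $T,\tau>0$, weakly in probability,*
$$
\frac1N\sum_i\delta_{X_i}\to\operatorname{Law}(X)\ \text{ on } C[0,T],\qquad
\frac1P\sum_\mu\delta_{(w^\mu,a^\mu(\tau),y^\mu(\tau))}\to\operatorname{Law}(w,a(\tau),y(\tau)).
$$

The next two theorems concern this limit, so $N\to\infty$ is always taken first. Let $b_0=1/\sqrt\pi$ and $\ell(dx)=b_0e^{-2b_0|x|}dx$.

**Theorem 2 (localization).** *There is an absolute constant $c$ such that, for all $\alpha\ge1$ and $T\ge1$,*
$$
\Big\|\frac1T\int_0^T\operatorname{Law}(X(\tau))\,d\tau-\ell\Big\|_{TV}\le c\,(\alpha^{-1/3}+T^{-1}).
$$

In the original units $\ell$ has decay length $\sqrt{\pi N/8}$, the value predicted in [10].

Let $\phi(\alpha,T)$ be the probability that $X$ has no zero in $[1,T]$. The law of $X$ on $[0,T]$ is equivalent to Wiener measure (Lemma 2). By Theorem 1, $\phi(\alpha,T)$ is therefore the limiting fraction of agents who use a single strategy in all rounds $N\le t\le NT$.

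**Theorem 3 (freezing).**

*(a) Let $\alpha\ge8$. Then $\mathbb E[w\sigma(\tau)]\ge0.03$ for all $\tau>0$. There is an absolute constant $c$ such that, for all $T\ge16$,*
$$
\phi(\alpha,T)\ge\mathbb P\big(X(\tau)\ge\tau\text{ for all }\tau\in[1,T]\big)\ge e^{-c\alpha}(\log T)^{-c}.
$$
*(b) As $\alpha\to\infty$, $\ \alpha^{-1}\log\phi(\alpha,T)\to-3/(2\pi)$ uniformly for $\alpha^2\le T\le\exp(e^\alpha)$.*

The rate $3/(2\pi)$ agrees with the model of [10]. It differs from the rate $1/2$ predicted for the linear payoff [6].

Section III proves uniqueness. Section IV proves convergence, and with it existence, using two estimates from the appendices. Section V proves Theorems 2 and 3. We write $\|\cdot\|$ for $L^2$ norms and $|\cdot|$ for Euclidean and operator norms. The constants $c$ and $\kappa$, and those implied by $\lesssim$, may depend on $\alpha$ and $T$, except in Section V, where they are absolute.

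## III. Statistical model

We work on $[0,T]$. We repeatedly use Mecke's formula: the mean of a sum over $u\in\mathcal N$ equals $\lambda\int du$ of the mean of the summand with $u$ added to $\mathcal N$.

### A. The effective history

**Lemma 1.** *Let $C$ and $G$ have the regularity required of a solution, and define $y$ and $R$ by (3) and the last equation of (5).*

*(a) $\alpha\mathbb E(\int f\,dy)^2=\langle f,(I+\lambda D)f\rangle$, where $D$ is a symmetric kernel with $|D(u,\tau)|\le1$, and $e^{-\lambda T}\le I+\lambda D\le1+\lambda T$.*

*(b) $R(\tau,du)=r(\tau)\delta_\tau(du)+R_1(\tau,u)du$, where*
$$
b_0e^{-\lambda\tau}\le r(\tau)\le b_0e^{\lambda\tau},\qquad |R_1(\tau,u)|\le b_0\lambda e^{\lambda u}.
$$
*Moreover,*
$$
\mathbb E[\sigma(\tau)\eta^\circ(v)]=\int R(\tau,du)C(u,v),\qquad \mathbb E[\sigma(\tau)w]=R(\tau,[0,\tau]).\tag{6}
$$

*Proof.* (a) For $u<\tau$, let $D(u,\tau)$ be the mean of $\sigma(u)\sigma(\tau)$ when $u$ is added to $\mathcal N$. Mecke's formula gives the identity and the upper bound. Restricting to the event of exactly one visit gives the lower bound. Both bounds hold for any assignment of signs to the visits.

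(b) Let $t_1<\dots<t_n=\tau$ be the visits before $\tau$, with $\tau$ appended, and condition on them. Let $\Sigma$ be the covariance matrix of the $\eta(t_j)$. Its diagonal entries equal 2. For $e\in\{\pm1\}^n$ put
$$
p_e(\Sigma,z)=\mathbb P\big(e_j(\eta(t_j)+z_j)>0\text{ for all }j\big),\qquad (Ge)_j=\sum_{k<j}G(t_j,t_k)e_k .
$$
Under a perturbation $h$, the string of outcomes equals $e$ with probability $p_e(\Sigma,h-Ge)$. The conditional mean of $\sigma(\tau)$ is thus the smooth function $M(h)=\sum_ee_np_e(\Sigma,h-Ge)$.

Changing $h_j$ by $\epsilon$ has no effect unless it changes $\sigma(t_j)$. A union bound over the earlier outcomes shows that this has probability at most $2^{j-1}|\epsilon|/\sqrt{4\pi}$. Hence $|\partial_jM|\le b_02^{j-1}$, and
$$
R(\tau,\cdot)=\mathbb E\sum_j\partial_jM(0)\,\delta_{t_j}.\tag{7}
$$
Also $\partial_nM\ge0$, and $\partial_nM(0)=b_0$ when $n=1$. The bounds follow from Mecke's formula, and (6) is Gaussian integration by parts. ∎

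### B. The effective agent

For two sets of kernels, primed and unprimed, define
$$
\Delta(\tau)=\|D(\tau,\cdot)-D'(\tau,\cdot)\|_{L^2(0,\tau)}+\|R(\tau,\cdot)-R'(\tau,\cdot)\|_{TV}.
$$

**Lemma 2.** *Let $\zeta$ have the covariance in Lemma 1(a), and let $R$ have the form in Lemma 1(b), with $c\le r\le1/c$ and $|R_1|\le1/c$. Let $X$ solve (4), with law $\nu$.*

*(a) For each $\tau$, $X|_{[0,\tau]}$ is a function of $\zeta|_{[0,\tau]}$, determined by $R$. The law $\nu$ is equivalent to Wiener measure.*

*(b) If $u<\tau$ and $Y$ is a function of $X|_{[0,u]}$, then $\mathbb E(s(\tau)-Y)^2\gtrsim(\tau-u)^{3/4}$.*

*(c) For two such systems, the squared Hellinger distance between the laws of $X|_{[0,\tau]}$ is $\lesssim\int_0^\tau\Delta^2$.*

*Proof.* (a) Let $X$ and $X'$ solve (4) with the same path $\zeta$. Their difference is Lipschitz and has the sign of $s-s'$ wherever $s\neq s'$. Therefore, almost everywhere,
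$$
\frac{d}{d\tau}|X-X'|\le-c|s-s'|+c^{-1}\int_0^\tau|s-s'| .
$$
Integrating and applying Gronwall's lemma to $\int_0^\tau|s-s'|$ gives $X=X'$. The Borel map $X\mapsto X+\int Rs$ is thus injective on $C[0,\tau]$, and has a Borel inverse on its range.

Since $D$ is square integrable and $I+\lambda D$ is invertible, the law $\gamma$ of $\zeta$ is equivalent to Wiener measure [19]. By Hitsuda's theorem [20], such a Gaussian process is the sum of a Brownian motion generating the same filtration and a linear Volterra drift. Girsanov's theorem consequently applies to adapted shifts of $\gamma$, with the Cameron–Martin norm of $\gamma$. The square of this norm is comparable to $\int|\dot f|^2$. The shift $\int Rs$ is adapted to $X$ and has deterministically bounded norm. Hence $\nu$ and $\gamma$ are equivalent, and all positive and negative moments of $d\nu/d\gamma$ are bounded.

(b) Under $\gamma$, the value of the path at $\tau$ is its Gaussian conditional mean given $[0,u]$, plus an independent Gaussian of variance $\gtrsim\tau-u$. With probability $\gtrsim\sqrt{\tau-u}$ the conditional mean is at most $\sqrt{\tau-u}$ in absolute value. In that case both signs have conditional probability $\gtrsim1$. So the event $|s(\tau)-Y|\ge1$ has $\gamma$-probability $\gtrsim\sqrt{\tau-u}$. Hölder's inequality gives $\gamma(\cdot)\lesssim\nu(\cdot)^{2/3}$, which proves (b).

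(c) First replace $\gamma$ by $\gamma'$, keeping $R$. By (a), the Hellinger distance is at most that between $\gamma$ and $\gamma'$. Diagonalizing one covariance with respect to the other bounds this by a multiple of $\|D-D'\|_{L^2([0,\tau]^2)}$. Next replace $R$ by $R'$. By Girsanov's theorem, the relative entropy is $\lesssim\mathbb E\int_0^\tau|Rs-R's|^2\le\int_0^\tau\Delta^2$. Relative entropy dominates the squared Hellinger distance. ∎

### C. Uniqueness

Consider two solutions, and put
$$
d(\tau)=\sup_{u,v\le\tau}|C(u,v)-C'(u,v)|+\sup_{v\le\tau}\|G(v,\cdot)-G'(v,\cdot)\|.
$$
This is bounded, since (5) and Lemma 1(a) give $\|G(v,\cdot)\|\lesssim1$. We show that
$$
d(\tau)^2\lesssim\int_0^\tau\Delta^2\qquad\text{and}\qquad\Delta(\tau)\lesssim d(\tau).\tag{8}
$$
Gronwall's lemma then gives $d=\Delta=0$, so the solutions have the same law.

For the first inequality, the term with $C$ is covered by Lemma 2(c). For a step function $f$ on $(0,v)$, Eqs. (4) and (5) give
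$$
\langle G(v,\cdot),(I+\lambda D)f\rangle=\mathbb E\Big[s(v)\Big(\int f\,dX+\int f\,Rs\Big)\Big].
$$
The expression in brackets has $L^2$ norm $\lesssim\|f\|$ under both laws. Changing the law changes its mean by at most a multiple of $\|f\|$ times the Hellinger distance. Changing $R$ on the right, or $D$ on the left, costs $\lesssim\|f\|(\int_0^\tau\Delta^2)^{1/2}$. Since $I+\lambda D\gtrsim1$, the first inequality follows.

For the second, use the notation of Lemma 1 and let $\Gamma=\prod_{j=2}^n(t_j-t_{j-1})^{-3/4}$. Write $\det\Sigma$ as a product of conditional variances. Lemma 2(b) gives $\det\Sigma\ge c^n/\Gamma$. Since $\operatorname{tr}\Sigma=2n$, the least eigenvalue $m$ satisfies $\det\Sigma\le4^nm$. Therefore $1/m\le\kappa^n\Gamma$, and the same bound holds on the segment from $\Sigma$ to $\Sigma'$. Dirichlet's integral over the simplex shows that $\mathbb E[\kappa^n\Gamma]\lesssim1$ for every $\kappa$, uniformly in $\tau\le T$.

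The derivative $\partial p_e/\partial z_j$ is, up to sign, a Gaussian density of variance 2 times a conditional orthant probability. The conditional covariance is at least $m$, and the regression coefficients on $\eta(t_j)$ are at most 1. Derivatives of $p_e$ in $z$ of order $k=1,2,3$ are thus bounded by $\kappa^nm^{-(k-1)/2}$. Plackett's identity [21] states that $\partial p_e/\partial\Sigma_{jk}=\partial_j\partial_kp_e$ for $j\ne k$. With $g=\sum_{k<j}|G-G'|(t_j,t_k)$, and a larger $\kappa$, we obtain
$$
\sum_e|p_e-p_e'|\le\kappa^n\big(\Gamma^{1/2}d(\tau)+g\big),\qquad
\sum_j|\partial_jM-\partial_jM'|\le\kappa^n\big(\Gamma d(\tau)+\Gamma^{1/2}g\big).
$$
Mecke's formula gives $\mathbb E[\kappa^ng^2]\lesssim d(\tau)^2$. Together with Jensen's inequality, it also gives
$$
\lambda\|D(\tau,\cdot)-D'(\tau,\cdot)\|^2\le\mathbb E\Big[n\Big(\sum_e|p_e-p'_e|\Big)^2\Big]\lesssim d(\tau)^2 .
$$
Equation (7) and the Cauchy–Schwarz inequality bound the difference of the kernels $R$ in the same way. This proves (8).

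## IV. The limit of many agents

Fix $T$. For $K$ a power of two, let $\tau_k=kT/K$, $1\le k\le K$, and let $\mathcal T$ be the union of these grids. Write $u^-$ for the last grid time before $u$.

Let $\nu_N$ be the empirical law of the paths $X_i$. Let $\rho_N$ be the empirical law of $(w^\mu,(a^\mu(\tau))_{\tau\in\mathcal T},dy^\mu)$, where $dy^\mu$ is the finite list of visits with their signs. Call a pair $(\nu,\rho)$ *attainable* if $\limsup\mathbb P((\nu_N,\rho_N)\in O)>0$ for each neighborhood $O$ of it.

Call a visit $u$ *discordant* if $u<\tau_1$ or its sign differs from $\operatorname{sign}a(u^-)$. Let $\varepsilon_K$ be $\alpha$ times the $\rho$-mean of the number of discordant visits. Appendix A proves the following.

**Lemma 3.** *The pairs $(\nu_N,\rho_N)$ are tight. For every attainable pair:*

*(a) the visits are Poisson with rate $\lambda$;*

*(b) $X(\tau)\ne0$ a.s. for each $\tau\in(0,T]$, and $a(\tau)\ne0$ a.s. for each $\tau\in\mathcal T$;*

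*(c) $\|a(\tau)\|\lesssim1$ and $\|a(\tau)-a(u)\|\lesssim\|s(\tau)-s(u)\|$ on $\mathcal T$;*

*(d) $\varepsilon_K\to0$ as $K\to\infty$.*

By tightness and uniqueness, Theorem 1 will follow if every attainable pair is the law of a solution. The statement at a given $\tau$ is obtained by taking $T=\tau$.

Fix an attainable pair, and put $C(\tau,u)=\mathbb E_\nu s(\tau)s(u)$. By (b), $C$ is continuous on $(0,T]^2$. We do not yet know that it is strictly positive definite. Let $S_K$ be the span of the $s(\tau_k)$ in $L^2(\nu)$, and $S$ the closure of $\bigcup_KS_K$.

### A. Counting approximate trajectories

**Lemma 4.** *For each $K$ there are $B^K(\tau_k)\in S_K$ and step functions $G^K(\tau_k,\cdot)$ with the following properties. On the grid, put*
$$
F^K(\tau)=\int_0^\tau G^K(\tau,u)\,dy(u),\qquad \zeta^K=X+B^K,\qquad \eta^K=a+F^K .
$$
*(a) The law of $\zeta^K$ has relative entropy $o(1)$ with respect to the centered Gaussian law with covariance $\alpha\mathbb E\,y(\tau_j)y(\tau_k)$. The law of $(w,\eta^K-w,\mathcal N)$ has relative entropy $o(1)$ with respect to the product of a standard Gaussian, a centered Gaussian with covariance $C$, and the Poisson law.*

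*(b) Define $H^K$ on $S_K$ by linearity from $H^Ks(\tau_k)=\eta^K(\tau_k)-w$. Then, for $f\in S_K$ and grid times $\tau,\tau'$,*
$$
\mathbb E[B^K(\tau)f]=\alpha\mathbb E[y(\tau)H^Kf]+o(1)\|f\|,\qquad
\alpha\mathbb E[F^K(\tau)y(\tau')]=\mathbb E[s(\tau)\zeta^K(\tau')]+o(1).
$$
*All errors tend to zero uniformly as $K\to\infty$.*

The map $H^K$ is well defined because finite relative entropy forces $\eta^K-w$ to satisfy any linear relation satisfied by $s$.

*Proof.* **Labels.** Fix $K$ and a sequence of histories. A *label* is an arbitrary choice of the signs $(\sigma_t)_{t<NT}$ and of vectors $s_1,\dots,s_K\in\{\pm1\}^N$. It determines $y_k=y(\tau_k)$. Given $(W,w)$, it also determines $X_k=-W^{\mathsf T}y_k$ and $a_k=w+Ws_k$.

Form the empirical laws of $(X_{k,i},s_{k,i})_k$ over $i$ and of $(w^\mu,(a^\mu_k)_k,dy^\mu)$ over $\mu$. Call the label *$\delta$-close* if these are within $\delta$ of the corresponding marginals of $(\nu,\rho)$, in the bounded Lipschitz metric.

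Fix $\delta>0$. By attainability and Lemma 3(b), along a subsequence the game itself supplies a $\delta$-close label with probability bounded below. We can fix history sequences that are typical in the sense of Appendix A and for which this remains true conditionally.

Let $\mathbb P_G$ be the law under which the entries of $\sqrt NW$ and $w$ are independent standard Gaussians. Appendix B shows that, uniformly over labels,
$$
\mathbb P(\delta\text{-close})\le e^{o(N)}\big[\mathbb P_G(3\delta\text{-close})+e^{-c_\delta N\log N}\big].\tag{9}
$$
There are only $e^{O(N)}$ labels. The expected number of $3\delta$-close labels under $\mathbb P_G$ is therefore at least $e^{-o(N)}$.

**Patterns.** Given $(W,w)$, the *pattern* of a label consists of two families of signs. The first is $\sigma_t\operatorname{sign}a_k^{\mu(t)}$, for $t/N\in[\tau_k,\tau_{k+1})$. The second is $s_{k,i}\operatorname{sign}X_{k,i}$. Here $\tau_0=0$, $a_0\equiv1$ and $\operatorname{sign}0=1$. A pattern determines its label recursively, in the order $y_1,X_1,s_1,a_1,y_2,\dots$, so labels and patterns are in bijection.

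Take $\delta$ small, depending on $K$. By Lemma 3(b) and the fourth-moment bound on visit numbers in Appendix A, the pattern of a $3\delta$-close label has at most $2\varepsilon_KN$ minus signs in the first family, and an arbitrarily small proportion in the second. The number of such patterns is at most $e^{\varepsilon N}$, where $\varepsilon=\varepsilon(K)>0$ tends to zero with $\varepsilon_K$. Hence there is a *deterministic* pattern whose label satisfies
$$
\mathbb P_G(3\delta\text{-close})\ge e^{-\varepsilon N-o(N)}.\tag{10}
$$

**Conditioning.** Fix this pattern. Let $v_k$ and $u_k$ be the Gram–Schmidt orthonormalizations of $y_k$ and $s_k$, with zero in place of a dependent vector. The label is generated by the queries $W^{\mathsf T}v_1,Wu_1,W^{\mathsf T}v_2,\dots$. Each direction depends only on $w$ and on earlier answers.

Given such queries, the block of $W$ orthogonal to the queried directions is still a fresh Gaussian matrix [16,17]. We can therefore construct standard Gaussian vectors $g_1,h_1,g_2,\dots$, each independent of all that precedes it, such that:

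- $\sqrt NW^{\mathsf T}v_k$ and $g_k$ have the same component orthogonal to $u_1,\dots,u_{k-1}$;
- $\sqrt NWu_k$ and $h_k$ have the same component orthogonal to $v_1,\dots,v_k$.

For a zero query we use an independent dummy vector. Put
$$
W_1=\frac1{\sqrt N}\sum_kv_kg_k^{\mathsf T},\qquad W_2=\frac1{\sqrt N}\sum_kh_ku_k^{\mathsf T},\qquad
\mathcal E=\frac1{\sqrt N}\Big(\sum_{j<k}\langle g_k,u_j\rangle v_ku_j^{\mathsf T}+\sum_{k\le j}\langle h_j,v_k\rangle v_ku_j^{\mathsf T}\Big).
$$
Substitution shows that $W$ and $W_1+W_2-\mathcal E$ agree on each $u_j$, and that their transposes agree on each $v_k$. Thus $X_k=\zeta_k-B_k$ and $a_k=\eta_k-F_k$, where
$$
\zeta_k=-W_1^{\mathsf T}y_k,\qquad B_k=(W_2-\mathcal E)^{\mathsf T}y_k,\qquad \eta_k=w+W_2s_k,\qquad F_k=-(W_1-\mathcal E)s_k .
$$
The vector $B_k$ lies in the span of the $s_j$, and $F_k$ lies in the span of $y_1,\dots,y_k$. For $f$ in the span of the $s_j$,
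$$
\langle B_k,f\rangle=\langle y_k,W_2f\rangle-\langle y_k,\mathcal Ef\rangle,\qquad
\langle F_k,y_l\rangle=\langle s_k,\zeta_l\rangle+\langle y_l,\mathcal Es_k\rangle.\tag{11}
$$

**Passing to the limit.** Each of the following statements fails with $\mathbb P_G$-probability at most $e^{-2\varepsilon N+o(N)}$.

1. $|\mathcal E|^2\le5\varepsilon$. Indeed, each inner product in $\mathcal E$ is conditionally standard Gaussian or zero, so $N|\mathcal E|^2$ is dominated by a $\chi^2$ variable with $K^2$ degrees of freedom.
2. $|w|^2+\sum_k(|g_k|^2+|h_k|^2)\le\kappa_KN$, for a sufficiently large $\kappa_K$.
3. For a given bounded continuous $\psi$, the mean of $\psi(g_{1,i},\dots,g_{K,i})$ over $i$ is at most $\log\int e^\psi+2\varepsilon$. The integral is with respect to the standard Gaussian law.
4. For a given bounded continuous $\psi$, the mean of $\psi(w^\mu,h_1^\mu,\dots,h_K^\mu,\mathcal N^\mu)$ over $\mu$ is at most $\log\int e^\psi+2\varepsilon/\alpha$. The integral is with respect to the product of the standard Gaussian and Poisson laws.

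Statements 3 and 4 follow from the exponential Markov inequality. In statement 4 the visit sets are deterministic. We bound the product over $\mu$ of the exponential moments by the $P$-th power of their average, which converges to $\int e^\psi$.

By (10), for large $N$ in the subsequence there is a realization that is $3\delta$-close and satisfies these statements for any given finite list of functions $\psi$. Let $\delta\to0$, and let the list exhaust a countable family sufficient for the Donsker–Varadhan formula
$$
\operatorname{Ent}(\pi|\pi_0)=\sup_\psi\Big(\int\psi\,d\pi-\log\int e^\psi d\pi_0\Big).
$$
Pass to a diagonal subsequence along which all the joint empirical laws converge. The limiting laws of $g$ and of $(w,h,\mathcal N)$ have relative entropies at most $2\varepsilon$ and $2\varepsilon/\alpha$.

The rows of $\zeta$ are linear images of the rows of $g$, and the rows of $\eta-w$ are linear images of the rows of $h$. The coefficient matrices are bounded, with Gram matrices $\langle y_j,y_k\rangle/N$ and $\langle s_j,s_k\rangle/N$. Extract convergent coefficients. Since a map cannot increase relative entropy, (a) follows.

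The coordinate $B_{k,i}$ is a linear function of the sign vector $(s_{j,i})_j$, with bounded mean square. Its values are therefore bounded on sign vectors of positive $\nu$-probability, and its limit lies in $S_K$. The coefficients of $F_k$ are bounded, because the limiting Gram matrix of the $y_j$ is nondegenerate by the one-visit bound in Lemma 1(a). Finally, divide (11) by $N$. The products are uniformly integrable, since $s$ is bounded, $y$ is bounded in $L^4$, and the other factors are bounded in $L^2$. With statement 1, this gives (b). ∎

### B. Removing the time grid

The Donsker–Varadhan formula has the following standard consequence. If $\operatorname{Ent}(\pi|\pi_0)\le\epsilon\le1$ and $\mathbb E_{\pi_0}e^{|\Psi|/L}\le2$, then
$$
|\mathbb E_\pi\Psi-\mathbb E_{\pi_0}\Psi|\lesssim L\sqrt\epsilon .\tag{12}
$$
This applies to squares of Gaussians and to Gaussians multiplied by bounded functions. In particular, $\eta^K(\tau)$ and $F^K(\tau)$ are bounded in $L^2$, and $\|H^Kf\|\lesssim\|f\|$.

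**The kernel $G$.** Fix $\tau\in\mathcal T$. Let $\mathcal A$ be the event that there is exactly one visit $u$ before $\tau$, and let $\sigma_u$ be its sign. On $\mathcal A$ we have $F^K(\tau)=G^K(\tau,u)\sigma_u$ and $F^K(u^-)=0$. Thus $\sigma_u=\operatorname{sign}\eta^K(u^-)$ unless the visit is discordant. By Lemma 3(d) and (12), uniformly over functions with $|f|\le1$,
$$
\begin{aligned}
\lambda e^{-\lambda\tau}\int_0^\tau G^K(\tau,u)f(u)\,du&=\mathbb E\big[(\eta^K(\tau)-a(\tau))\sigma_uf(u);\mathcal A\big]\\
&=\lambda e^{-\lambda\tau}b_0\int_0^\tau(1+C(\tau,u))f(u)\,du-\mathbb E[a(\tau)\sigma_uf(u);\mathcal A]+o(1).
\end{aligned}
$$
The main terms do not depend on $K$. Hence $G^K(\tau,\cdot)$ converges in $L^1$ to some $G(\tau,\cdot)$, which is bounded in $L^2$. It follows that $\eta^K(\tau)$ converges in $L^1(\rho)$ to $\eta(\tau):=a(\tau)+\int G(\tau,u)\,dy(u)$. By Lemma 4(a), the variables $w$, $\eta^\circ=\eta-w$ and $\mathcal N$ are independent and have exactly the laws required in (3).

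**The history equation.** By Lemma 3(c) and the one-visit bound, the increments of $\eta(\tau)$ and of $G(\tau,\cdot)$ have $L^2$ norm $\lesssim\|s(\tau)-s(\tau')\|$. Here $G(\tau,u)=0$ for $u>\tau$. Extend both by continuity to $(0,T]$, choosing measurable versions.

For a visit $u$, put $\tilde a(u)=\eta(u)-\sum_{u'<u}G(u,u')\sigma_{u'}$. Mecke's formula gives
$$
\mathbb E\sum_{u\in\mathcal N,\,u>\tau_1}|\tilde a(u)-a(u^-)|\le\lambda\int_{\tau_1}^T\mathbb E|\eta(u)-\eta(u^-)|\,du+\lambda^2\int_{\tau_1}^T\!\!\int_0^T|G(u,u')-G(u^-,u')|\,du'du\to0 .
$$
Given $\mathcal N$, the variable $\eta(u)$ has no atoms, and the sum in $\tilde a(u)$ has finitely many possible values. So $\tilde a(u)\ne0$ a.s. Lemma 3(d) now gives $\sigma_u=\operatorname{sign}\tilde a(u)$ at every visit. This is (3). In particular, $y$ is a measurable function of $(\eta|_{\mathcal T},\mathcal N)$.

**The noise $\zeta$.** Let $H:S\to L^2(\rho)$ be the isometry with $Hs(u)=\eta^\circ(u)$, and put $B(\tau)=\alpha H^*y(\tau)$. We claim that $B^K(\tau)\to B(\tau)$ in $L^2(\nu)$ for $\tau\in\mathcal T$.

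Approximate $y(\tau)$ in $L^2$ by a bounded function $\Phi(\eta,\mathcal N)$ that depends continuously on finitely many values of $\eta|_{\mathcal T}$. Then $\Phi(\eta^K,\mathcal N)\to\Phi(\eta,\mathcal N)$ in $L^2$. By (12), uniformly over unit vectors $f\in S_K$,
$$
\mathbb E[\Phi(\eta^K,\mathcal N)H^Kf]=\mathbb E[\Phi(\eta,\mathcal N)Hf]+o(1).
$$
Since the approximation can be made arbitrarily good, Lemma 4(b) gives $\mathbb E[B^K(\tau)f]=\mathbb E[B(\tau)f]+o(1)$, uniformly in $f$. As $B^K(\tau)\in S_K$ and $\bigcup S_K$ is dense in $S$, the claim follows.

By Lemma 4(a), $\zeta=X+B$ is therefore centered Gaussian on $\mathcal T$, with the covariance required in (5). Lemma 4(b) gives in the limit
$$
\alpha\mathbb E\Big[y(\tau')\int G(\tau,u)\,dy(u)\Big]=\mathbb E[s(\tau)\zeta(\tau')].
$$
This is the projection identity in (5), and it extends to all times by continuity.

**The agent equation.** By Mecke's formula,
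$$
\mathbb E[B(\tau)s(v)]=\int_0^\tau\mathbb E[\sigma(u)\eta^\circ(v)]\,du .\tag{13}
$$
If $C$ is strictly positive definite, (6) and (13) give $B(\tau)=\int_0^\tau Rs$. This is (4), with $\zeta$ extended continuously from $\mathcal T$.

To see that $C$ is strictly positive definite, add an independent $N(0,\epsilon)$ variable to each $\eta(t_j)$ in the proof of Lemma 1. This gives kernels $R^\epsilon$ with $c\le r^\epsilon\le1/c$ and $|R_1^\epsilon|\le1/c$, uniformly in $\epsilon\le1$. They satisfy (6) for the perturbed outcomes. These outcomes converge in probability to the unperturbed ones, because the fields are a.s. nonzero. Let $\tilde R$ be a weak-$*$ limit point of $(r^\epsilon,R^\epsilon_1)$ in $L^\infty$. Then (13) gives $B(\tau)=\int_0^\tau\tilde Rs$. Lemma 2(b) applies to this representation and shows that $C$ is strictly positive definite.

Every attainable pair is thus the law of a solution. Solutions for different $T$ are consistent by uniqueness. Theorem 1 is proved. ∎

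## V. Distributions over $x$

From now on $\alpha\ge1$, and all constants are absolute.

### A. Bias and fitness

Define the *bias* $b(\tau)=\mathbb E[w\sigma(\tau)]$. By (6), it equals $(Rs)(\tau)$ for an agent who has always played $s=1$.

**Lemma 5.** *For all $\tau>0$,*
$$
|b(\tau)-b_0|\le0.69\lambda^{1/3}+0.74\lambda^{2/3},\qquad \mathbb P(\sigma(\tau)\ne\operatorname{sign}\eta(\tau))\lesssim\lambda^{1/3},\qquad\|(Rs)(\tau)-b_0s(\tau)\|\lesssim\lambda^{1/3}.
$$

*Proof.* We omit the argument $\tau$. A sign has correlation at most $\sqrt{2/\pi}$ with a standard Gaussian. By (5), $F=\eta-a$ therefore satisfies $\alpha\mathbb EF^2=\|\Pi_\tau s\|^2\le2/\pi$. On the event $\mathcal F=\{\sigma\ne\operatorname{sign}\eta\}$ we have $|\eta|\le|F|$. Hence $\mathbb E[\eta^2;\mathcal F]\le2\lambda/\pi$.

Let $V$ be a standard Gaussian independent of $\eta(\tau)$. Then so is $V'=V\operatorname{sign}\eta$. Put $p=\mathbb P(\mathcal F|V')$. The density of $|\eta|$ is at most $1/\sqrt\pi$, so $\mathbb E[\eta^2;\mathcal F|V']\ge\pi p^3/3$. It follows that $\mathbb Ep^3\le6\lambda/\pi^2$, which proves the second bound.

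We have $\sigma-\operatorname{sign}\eta=-2\cdot1_{\mathcal F}\operatorname{sign}\eta$ and $\mathbb E(V'_+)^{3/2}=2^{-1/4}\Gamma(5/4)/\sqrt\pi<0.431$, where $\Gamma$ is now Euler's function. Hölder's inequality gives
$$
\begin{aligned}
|\mathbb E[V(\sigma-\operatorname{sign}\eta)]|&\le2(0.431)^{2/3}(6\lambda/\pi^2)^{1/3}\le0.97\lambda^{1/3},\\
|\mathbb E[\eta(\sigma-\operatorname{sign}\eta)]|&\le2(2\lambda/\pi)^{1/2}(6\lambda/\pi^2)^{1/6}\le1.47\lambda^{2/3}.
\end{aligned}
$$
Write $w=\eta/2+V/\sqrt2$, and note that $\mathbb E[w\operatorname{sign}\eta]=b_0$. This gives the first bound.

By (6), $Rs-b_0s=H^*(\sigma-\operatorname{sign}\eta)$. For a unit vector $f\in S$, the variable $Hf$ has the form $c_1\eta+c_2V$ with $|c_1|,|c_2|\le1$. This gives the third bound. ∎

For $\alpha\ge8$ we obtain $b(\tau)\ge b_0-0.53>0.03$, the first assertion of Theorem 3(a).

We next split $\zeta$ into white noise and a fitness. On an enlarged probability space, extend $y(\tau)\mapsto\zeta(\tau)$ to a linear map $J$ from square-integrable functions of the history process to centered jointly Gaussian variables, with $\mathbb E(Jf)^2=\alpha\mathbb Ef^2$. The process $m(\tau)=y(\tau)-\lambda\int_0^\tau\sigma$ is a martingale with variance $\lambda\tau$, in a filtration in which $w$ and all of $\eta$ are known at time zero. Hence
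$$
\zeta(\tau)=\beta(\tau)+\int_0^\tau Z,\qquad \beta=Jm,\qquad Z=\lambda J\sigma,\qquad\mathbb EZ(\tau)^2=\lambda.\tag{14}
$$
Here $\beta$ is a Brownian motion in the filtration of $(\beta,Z)$, and it is independent of $Jf$ for every function $f$ of $w$. By Lemma 2(a), $X$ is adapted to this filtration. By Lemma 5,
$$
dX=d\beta-b_0s\,d\tau+e\,d\tau,\qquad\sup_\tau\|e(\tau)\|\lesssim\lambda^{1/3}.
$$

### B. Localization

Let $X_0$ be the strong solution of $dX_0=d\beta-b_0s_0\,d\tau$, with $s_0=\operatorname{sign}X_0$ and $X_0(0)=0$. Then $|X_0|$ is a reflected Brownian motion with negative drift, so $\sup_\tau\mathbb E|X_0(\tau)|\lesssim1$. Differentiating $|X-X_0|$ as in Lemma 2 gives
$$
\mathbb E|X(\tau)-X_0(\tau)|+b_0\int_0^\tau\mathbb E|s-s_0|\lesssim\lambda^{1/3}\tau.\tag{15}
$$

*Proof of Theorem 2.* Let $|f|\le1$ and $\int f\,d\ell=0$. Define $\psi$ by $\psi(0)=0$ and
$$
\psi'(x)=2e^{2b_0|x|}\int_{-\infty}^xf(v)e^{-2b_0|v|}dv .
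$$
Then $|\psi'|\le1/b_0$, the function $\psi'$ is Lipschitz, and $\frac12\psi''-b_0\operatorname{sign}(x)\psi'=f$ a.e. Itô's formula and (15) give
$$
\Big|\int_0^T\mathbb Ef(X(\tau))\,d\tau\Big|\le\frac1{b_0}\Big(\mathbb E|X(T)|+\int_0^T\mathbb E|e|\Big)\lesssim1+\lambda^{1/3}T .
$$
Divide by $T$ and take the supremum over $f$. ∎

### C. Fraction of frozen agents

Suppose that $s=1$ on $[1,\tau)$. For $1\le u<\tau$, Lemma 1(b) gives
$$
|(Rs)(u)-b(u)|\le2\int_0^1|R_1(u,v)|\,dv\le2\lambda .
$$
For $u\le1$ it gives $|(Rs)(u)-b(u)|\le6$. Therefore
$$
\Big|X(\tau)-\zeta(\tau)+\int_0^\tau b\Big|\le6+2\lambda\tau .\tag{16}
$$
This also holds at $\tau=1$, without any assumption. By considering the first zero of $X$ after time 1, we see that
$$
\zeta(\tau)>6+2\lambda\tau+\int_0^\tau b\ \text{ on }[1,T]\quad\Longrightarrow\quad X>0\ \text{ on }[1,T].\tag{17}
$$

We use two standard facts. First, an average of absolute values of centered Gaussians with variances at most $v^2$ is sub-Gaussian with scale $\lesssim v$. The maximum of $n$ such averages therefore has mean $\lesssim v\sqrt{\log 2n}$. Second, by Jensen's inequality, removing from a Gaussian process its regression on a jointly Gaussian variable does not increase the mean of a weighted supremum norm.

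*Proof of Theorem 3(a).* Let $\chi=\sqrt\lambda Jw$, a standard Gaussian. It is the analogue of the overlap between $-\xi_i$ and $\Omega$, whose sign is used in [10] to order the strategies. By (14),
$$
\zeta(\tau)=\chi\sqrt\lambda\int_0^\tau b+\zeta^\perp(\tau),
$$
with $\zeta^\perp$ independent of $\chi$.

We have $\mathbb E\sup_{\tau\ge1}|\beta(\tau)|/\tau\lesssim1$. For $\tau\in[2^j,2^{j+1}]$, the quantity $|\int_0^\tau Z|/\tau$ is at most twice the average of $|Z|$ over $[0,2^{j+1}]$. The two facts above give
$$
\mathbb E\sup_{1\le\tau\le T}|\zeta^\perp(\tau)|/\tau\lesssim1+\sqrt{\lambda\log\log T}.
$$
With probability at least $1/2$, the supremum is at most twice its mean. Independently of this, $\chi\ge c(\sqrt\alpha+\sqrt{\log\log T})$ with probability at least $e^{-c'\alpha}(\log T)^{-c'}$. Since $0.03\le b\le1$, for large $c$ the inequality in (17) then holds with an extra margin $\tau$. By (16) and (17), $X(\tau)\ge\tau$ on $[1,T]$. ∎

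*Proof of Theorem 3(b).* Put $\Psi=\operatorname{erf}(w/\sqrt2)=\mathbb E[\operatorname{sign}\eta(\tau)|w]$. This variable is uniform on $[-1,1]$. The *static fitness* $z=\lambda J\Psi$ is therefore Gaussian with variance $\lambda/3$, and it is independent of $\beta$. Write
$$
\zeta(\tau)=\beta(\tau)+z\tau+\varrho(\tau),\qquad\varrho(\tau)=\int_0^\tau(Z-z).
$$
We first show that, with $\theta=\alpha^{-1/6}$,
$$
\|\varrho(\tau)\|\lesssim\theta\sqrt\lambda\,\tau\qquad\text{for }\tau\ge\sqrt\alpha .\tag{18}
$$
By Lemma 5, $\|\sigma-\operatorname{sign}\eta\|\lesssim\theta$. A Hermite expansion conditional on $w$ gives
$$
\big|\mathbb E(\operatorname{sign}\eta(u)-\Psi)(\operatorname{sign}\eta(v)-\Psi)\big|\le|C(u,v)| .
$$
For $u<v$, symmetry bounds $|\mathbb Es_0(u)s_0(v)|$ by the probability that $X_0$ has no zero in $[u,v]$. This is $\lesssim1/(v-u)$, since the mean time to reach zero from $x$ is $|x|/b_0$. With (15), we get
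$$
\frac1{\tau^2}\int_0^\tau\!\!\int_0^\tau|C|\lesssim\lambda^{1/3}+\frac{\log(2\tau)}\tau\lesssim\theta^2\qquad\text{for }\tau\ge\sqrt\alpha .
$$
Since $\|\varrho(\tau)\|=\sqrt\lambda\,\|\int_0^\tau(\sigma-\Psi)\|$, this proves (18).

*Upper bound.* For $T\ge\alpha^2$, the standard deviation of $\zeta(T)$ is $T\sqrt{\lambda/3}\,(1+o(1))$. By (16) and Lemma 5, if $X>0$ on $[1,T]$ then $\zeta(T)\ge(b_0-o(1))T$. By symmetry,
$$
\phi(\alpha,T)\le2\exp\big[-(1-o(1))\,3\alpha b_0^2/2\big].
$$

*Lower bound.* Consider the times $(1+\theta)^j$. When $T\le\exp(e^\alpha)$, there are $\lesssim e^\alpha/\theta$ of them below $T$, and $\lesssim(\log\alpha)/\theta$ below $\sqrt\alpha$. At these times we use (18) above $\sqrt\alpha$, and $\|\varrho(\tau)\|\le2\sqrt\lambda\,\tau$ below it. Between consecutive times, the oscillation of $\varrho$ divided by the left endpoint is at most $\theta$ times an average of $|Z-z|$. Hence
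$$
\mathbb E\sup_{1\le\tau\le T}|\varrho(\tau)|/\tau\lesssim\theta\sqrt{\lambda\alpha}+\sqrt{\lambda\log\alpha}\to0 .
$$
Write $\varrho(\tau)=q(\tau)z+\varrho^\perp(\tau)$, with $\varrho^\perp$ independent of $z$. The same bound holds for $\varrho^\perp$. By Lemma 5,
$$
|q(\tau)|=3\Big|\int_0^\tau\mathbb E[(\sigma-\operatorname{sign}\eta)\Psi]\Big|\lesssim\lambda^{1/3}\tau .
$$
Fix $\delta>0$. The event that $\beta(\tau)>6-\delta\tau$ for all $\tau\ge1$ has a positive probability depending only on $\delta$. For large $\alpha$, at least half of this probability remains when we also require $|\varrho^\perp(\tau)|\le\delta\tau$ on $[1,T]$. The pair $(\beta,\varrho^\perp)$ is independent of $z$. If in addition $z\ge b_0+4\delta$, then the inequality in (17) holds for large $\alpha$. Thus
$$
\phi(\alpha,T)\ge c_\delta\exp\big[-(1+o(1))\,3\alpha(b_0+4\delta)^2/2\big].
$$
Let $\delta\to0$, and use $b_0^2=1/\pi$. ∎

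## VI. Summary

With random histories and zero initial scores, the two-strategy sign-payoff game has a unique scaling limit for every $\alpha>0$, given by (3)–(5). The score of an agent is driven by colored Gaussian noise and responds to her own past choices. The attendance at a history responds to the past outcomes at that history.

The random walk of [10] corresponds to replacing $R$ by an instantaneous bias, and the noise by white noise plus a static fitness. In the original units, our large-$\alpha$ bias $b_0$ is $1/\sqrt{2\pi N}$ per round and our fitness variance $\lambda/3$ is $1/(6\alpha N)$, as in that work. Theorems 2 and 3 justify its localization length and the exponential rate of its frozen fraction at large $\alpha$.

We have not proved that the limit process has a stationary regime, or that a positive fraction of agents remains frozen at $T=\infty$. Theorem 3(a) falls short of the latter by a power of $\log T$. The value 8 is a sufficient threshold for predictability, and we do not locate the transition. Real histories, and the limit $t\to\infty$ taken before $N\to\infty$, are not treated.

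## Appendix A: A priori bounds

Let $n^\mu$ be the number of visits to $\mu$ before $T$. Standard facts about independent uniform draws give the following, with probability tending to one. We have $\max_\mu n^\mu\le\log N$ and $\sum_\mu(n^\mu)^4\lesssim N$, and the empirical law of the visit sets is within $o(1)$ of the Poisson law. We call such history sequences *typical*.

With probability tending to one, we also have $|w|^2\lesssim N$ and $|W|\lesssim1$. The latter is the usual net bound for a matrix with independent bounded centered entries. Together with (2), these facts give Lemma 3(a) and the tightness of $\rho_N$. They also give (c), once (b) is known.

We use the following counting principle. Among $n$ independent events of probability at most $p$, more than $\theta n$ occur with probability at most $2^np^{\theta n}$. If $n\asymp N$ and $p$ is small enough in terms of $\theta$, this bound survives a union over $2^{(T+1)N}$ choices.

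*Histories.* For a fixed $s\in\{\pm1\}^N$, the coordinates of $w+Ws$ are independent, and each is $\sqrt{2/N}$ times a sum of $N$ fair signs. For every $\theta>0$ there is therefore an $r_\theta>0$ such that, with probability tending to one,
$$
\#\{\mu:|(w+Ws)^\mu|\le r_\theta\}\le\theta P\qquad\text{for all }s.\tag{A1}
$$

*Agents.* Fix a typical history sequence and an arbitrary sequence of outcomes $(\sigma_t)$. The paths $X_i=-(W^{\mathsf T}y)_i$ are then independent. If $n^\mu(u,\tau)$ counts the visits between two times in $N^{-1}\mathbb Z$, then
$$
\sum_\mu n^\mu(u,\tau)^2\le\Big(\sum_\mu n^\mu(u,\tau)\Big)^{1/2}\Big(\sum_\mu(n^\mu)^3\Big)^{1/2}\lesssim N\sqrt{\tau-u}.
$$
The increments of the interpolated path $X_i$ are thus sub-Gaussian with variance parameter $\lesssim\sqrt{\tau-u}$. By Kolmogorov's criterion, its Hölder norm of exponent $1/8$ has bounded mean, uniformly in the outcomes.

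The histories visited exactly once show that $\operatorname{Var}X_i(\tau)\gtrsim\theta$ for $\tau\ge\theta$. The Berry–Esseen theorem then gives $\mathbb P(|X_i(\tau)|\le r)\lesssim r/\sqrt\theta+o(1)$, again uniformly in the outcomes.

Apply the counting principle, with a union over all outcome sequences. This proves the tightness of $\nu_N$ and, with (A1), Lemma 3(b).

*Discordant rounds.* Fix $\theta,\theta'>0$, and let $\tau_k\ge\theta$. If $X_i$ vanishes in $[\tau_k,\tau_{k+1}]$, then either $|X_i(\tau_k)|\le K^{-1/16}$ or its Hölder norm is $\gtrsim K^{1/16}$. For all large $K$, the counting principle shows that, with probability tending to one, this happens for at most $\theta'N$ agents in each such interval.

Throughout the interval we then have $|a(\tau)-a(\tau_k)|^2\lesssim\theta'N$. Choose $\theta'$ much smaller than $\theta r_\theta^2$. By (A1), at any given time in the interval at most $2\theta P$ histories have $\operatorname{sign}a^\mu(\tau)\ne\operatorname{sign}a^\mu(\tau_k)$.

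The history $\mu(t)$ is uniform and independent of the current strategy choices. The conditional probability that round $t$ is discordant is therefore exactly the fraction of such histories. By Azuma's inequality, the number of discordant rounds differs from the sum of these conditional probabilities by $o(N)$, with probability tending to one.

Count all rounds with $\tau\le\theta+T/K$ as discordant. Passing to an attainable pair gives $\limsup_K\varepsilon_K\le\theta+2\theta T$. Since $\theta$ is arbitrary, Lemma 3(d) follows. ∎

## Appendix B: Binary and Gaussian strategies

We prove (9). Fix $K$, a typical history sequence and a label. The vector $Y=(w,(X_k)_k,(a_k)_k)$ has $O(N)$ coordinates and is linear in the independent pairs $(\omega_i^\mu,\xi_i^\mu)$. Each pair has mean zero and covariance $\frac12I$. Replacing all pairs by Gaussians with this covariance gives $\mathbb P_G$.

Add to each coordinate of $Y$ an independent variable with density
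$$
p(u)=\frac{\log N}{\pi\cosh(u\log N)} .
$$
The density of the perturbed vector at a point $z$ is $\mathbb E\prod_jp(z_j-Y_j)$.

Fix all pairs but one, and let $\Phi(v)$ be this product as a function of the remaining pair $v$. That pair enters at most $2K+1$ coordinates, with coefficients $O(\log N/\sqrt N)$. The $k$-th derivative of $\log p$ is $O(\log^kN)$ for $k=1,2,3$. With $\vartheta=\log^2N/\sqrt N$, it follows that
$$
|\partial^k\Phi(v)|\le O(\vartheta^k)\,e^{O(\vartheta|v|)}\,\Phi(0),\qquad k\le3 .
$$
The binary and Gaussian pairs have the same first two moments. By Taylor's formula, the ratio of the two means of $\Phi$ is $1+O(\vartheta^3)$, uniformly in $z$ and in the other pairs.

Replace the $NP$ pairs one at a time. The binary and Gaussian densities of the perturbed vector agree at every point up to the factor $\exp[O(N^2\vartheta^3)]=e^{o(N)}$.

Finally, by the exponential Markov inequality, the added noise has $\ell^1$ norm at most $\delta'N$ except with probability $e^{-c\delta'N\log N}$. For $\delta'$ a small multiple of $\delta$, such noise moves the empirical laws by at most $\delta$. Add the noise in the binary model, compare the densities, and remove the noise in the Gaussian model. This gives (9). ∎
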